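# Truthful Communication for Federated Bandits without Relaxing the Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized federated bandit learning, a server buys data from strategic clients until it holds a $\beta$ fraction of the determinant of the pooled covariance matrix. The best existing truthful protocol, Truth-FedBan (Wei et al., 2024), approaches the optimal social cost only by relaxing this requirement. We show that no relaxation is needed. Our protocol, Menu-FedBan, is deterministic, truthful and individually rational. In every round it meets the determinant constraint exactly, at a social cost within $1+\epsilon$ of the optimum. For fixed $\epsilon$ it runs in polynomial time, for every dimension and every $\beta$. For the values of $\beta$ covered by earlier regret bounds, the running time is $N^{O(1/\epsilon)}$ times a polynomial, where $N$ is the number of clients. This exponent is optimal under the Exponential Time Hypothesis, even without truthfulness. The protocol keeps the regret $O(d\sqrt T\log T)$ and the communication cost $O(N^2d^3\log T)$, and it does so for every constant $\beta$ rather than only for $\beta=1-O(1/N)$.

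## 1 Introduction

Federated bandit algorithms let $N$ clients learn a common reward model while exchanging data only occasionally (Wang et al., 2020). When sharing is costly, the server has to decide whose data to buy. Wei et al. (2023) cast this decision as a covering problem: find the cheapest set of clients whose data bring the determinant of the server's covariance matrix to a $\beta$ fraction of that of the pooled matrix. Wei et al. (2024) made the costs private. Their protocol, Truth-FedBan, combines a greedy search with critical-value payments. Its social cost theorem is a $[1+\epsilon,\,1-e^{-1}]$ bi-criteria guarantee, which gives up a constant factor in the constraint to obtain near-optimal cost.

The constraint, however, is what controls the regret, and a bi-criteria guarantee compares the server's cost with that of a solution holding more data. The truthful alternative in the same paper meets the constraint, but its approximation ratio depends on the instance. This leaves open whether a polynomial-time truthful mechanism can be both feasible and near-optimal.

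We give such a mechanism. Before reading any report, the server fixes a menu of posted-price vectors. It then selects the cheapest feasible set of clients that some vector in the menu would buy. Any rule of this form is monotone. The difficulty is to find a menu that can be searched efficiently and contains a good vector for every cost profile. Our results are as follows.

- **Social cost.** The guarantee improves from $[1+\epsilon,\,1-e^{-1}]$ to $[1+\epsilon,\,1]$ (Theorem 7).
- **Learning performance.** With a modified communication trigger, the mechanism runs in polynomial time for every $\beta$ and $d$, and the regret is $O(d\sqrt{T/\beta}\log T)$ (Theorem 8).
- **Optimality.** For $\beta\ge e^{-2/N}$, which includes the range of both earlier regret theorems, our running time $N^{O(1/\epsilon)}$ has the best possible exponent up to a constant factor (Theorem 9).

| Method | Truthful | Social cost ratio | Constraint | $\beta$ giving regret $O(d\sqrt T\log T)$ |
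|---|---|---|---|---|
| Inc-FedUCB (Wei et al., 2023) | no | no guarantee | met | $1-O(1/N)$ |
| Vanilla greedy (Wei et al., 2024) | yes | instance-dependent | met | $1-O(1/N)$ |
| Truth-FedBan (Wei et al., 2024) | yes | $1+\epsilon$ | relaxed (see Section 3) | $1-O(1/N)$ |
| **Menu-FedBan** | yes | $1+\epsilon$ | **met** | **any constant** |

*Table 1: Comparison with earlier protocols. All have communication cost $O(N^2d^3\log T)$.*

## 2 Related Work

### 2.1 Federated Bandit Learning

Event-triggered protocols for federated linear bandits go back to Wang et al. (2020), with asynchronous versions by Li and Wang (2022) and He et al. (2022). From He et al. we borrow the idea of letting clients act only on the server's model, so that samples can be analyzed in upload order. Our incentive model is that of Wei et al. (2023, 2024). Pavamana and Singh (2026) study incentives in a different, multi-player bandit model.

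### 2.2 Mechanism Design

A monotone selection rule with critical payments is truthful (Myerson, 1981; Archer and Tardos, 2001). Mu'alem and Nisan (2008) showed when taking the best of several monotone algorithms preserves monotonicity, and our Proposition 2 is an instance of their idea. Monotone approximation schemes are known for knapsack-type problems (Briest et al., 2011) and for problems with a fixed number of linear budget constraints (Grandoni et al., 2010). Our constraint is nonlinear and involves matrices of unbounded dimension.

### 2.3 Mechanism Design and Experimental Design

For log-determinant covering, the greedy algorithm has an instance-dependent logarithmic ratio (Wolsey, 1982; Tzoumas et al., 2016), and the framework of Iyer and Bilmes (2013) gives bi-criteria guarantees. Horel et al. (2014) give an approximately truthful constant-factor mechanism for maximizing a log-determinant under a payment budget.

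Without incentives, the closest results concern rank-one matrices. Lau and Zhou (2020) round a fractional solution so that a spectral lower bound holds exactly, losing a factor $1+O(\epsilon)$ and an additive $O(d/\epsilon)$ times the largest cost. Brown et al. (2024) obtain a randomized approximation scheme for spectral maximization in fixed dimension by guessing a rescaling. We also guess a rescaling. Our rule must in addition be monotone, accept updates of any rank, and have an exponent independent of $d$.

## 3 Preliminary: Incentivized Federated Bandits

At step $t\in[T]$, client $i_t\in[N]$ picks an arm $\mathbf x_t$ from a compact set $\mathcal A_t\subseteq\mathbb R^d$ and observes $y_t=\mathbf x_t^\top\theta_\star+\eta_t$. The arms and $\theta_\star$ have norm at most 1, the noises are independent and 1-sub-Gaussian, and the ridge parameter is 1. Active clients, arm sets and reports may depend on past arms and on uploaded rewards, but not on rewards that are still private. This allows costs that are time-varying functions of a client's covariance update, as in Wei et al. (2024).

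**Regret and Communication Cost.** The regret is $R_T=\sum_t\max_{\mathbf x\in\mathcal A_t}(\mathbf x-\mathbf x_t)^\top\theta_\star$. The communication cost $C_T$ is the number of scalars sent.

**Incentivized Communication.** Fix a communication round and drop the time index. The server holds a regularized covariance matrix $V\succ0$. Client $i$ discloses the covariance matrix $A_i\succeq0$ of its unshared samples and reports a cost $c_i\ge0$ for sharing their rewards. Clients with $A_i=0$ are left out of the round. For $z\in[0,1]^N$, put
$$M(z)=V+\sum_i z_iA_i,\qquad f(z)=\log\det M(z).$$
We identify sets with their indicator vectors and write $c(S)=\sum_{i\in S}c_i$. The server's problem is
$$\mathrm{OPT}=\min_{S\subseteq[N]}c(S)\quad\text{s.t.}\quad\frac{\det M(S)}{\det M([N])}\ge\beta, \tag{1}$$
where $\beta\in(0,1]$. Equivalently, $S$ is *feasible* if $f(S)\ge f_\beta:=f([N])+\log\beta$. Define the *deficit* $\Lambda$ and the parameter $\kappa$ by
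$$\Lambda=\max\{0,\,f_\beta-f(\emptyset)\},\qquad \kappa=\min\{d,\ 1/\beta-1,\ \Lambda\}.$$
Neither depends on the reports. In running-time statements, the input (including $\epsilon$) is rational and has bit length $n$.

**Definition 1.** A selected client's utility is its payment minus its true cost. An unselected client has utility zero. A mechanism is *truthful* if, in each round and for all reports of the others, reporting the true cost maximizes this utility. It is *individually rational* if doing so gives nonnegative utility. The *social cost* is the total true cost of the selected clients.

**The earlier guarantee.** Let $g(S)=f(S)-f([N])\le0$. Theorem 9 of Wei et al. (2024) states that $c(S)\le(1+\epsilon)\mathrm{OPT}$ and $g(S)\ge(1-e^{-1})\log\beta$, and describes the second inequality as a relaxation. Since $\log\beta\le 0$, the printed inequality in fact tightens (1), and the two conditions can be incompatible.

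For example, take $d=1$, $V=1$, $(A_1,A_2)=(1,2)$, $\beta=1/2$ and costs $(1,C)$ with $C>1+\epsilon$. Then $\mathrm{OPT}=1$, but every set with $g(S)>\log\beta$ contains client 2.

The factor $1-e^{-1}$ from submodular maximization applies to the normalized function $g-g(\emptyset)$. This gives the relaxed constraint $g(S)\ge\log\beta-\Lambda/e$, which we take to be the intended benchmark.

**Two standard facts.** We use the following throughout.

- **(F1)** $f$ is concave and nondecreasing, and $\partial_if(z)=\operatorname{tr}(M(z)^{-1}A_i)$.
- **(F2)** For $X\succ0$ and $A\succeq0$,
$$\log\big(1+\operatorname{tr}(X^{-1}A)\big)\le\log\det(X+A)-\log\det X\le\operatorname{tr}(X^{-1}A).$$
The middle term is nonincreasing in $X$ in the semidefinite order.

For $Z\succ0$ and symmetric $X$, let $\|X\|_Z=\|Z^{-1/2}XZ^{-1/2}\|_F$. If $A\succeq0$, then $\|A\|_Z\le\operatorname{tr}(Z^{-1}A)$. Inner products of matrices are Frobenius inner products.

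## 4 Methodology

### 4.1 Truthful Mechanisms from Price Menus

A selection rule is *monotone* if a selected client stays selected when it lowers its report. The client's *critical value* $\pi_i$ is then the supremum of the reports at which it is selected, with the other reports fixed. If there is no such report, $\pi_i=0$.

A *menu* is a set $\mathcal P\subseteq[0,\infty]^N$ of price vectors that does not depend on the reports. Its *candidates* are the sets $S(p,c)=\{i:c_i\le p_i\}$ for $p\in\mathcal P$. The *menu rule* selects a feasible candidate of least reported cost, breaking ties by a fixed order. In our menus, $[N]$ is always a candidate, so the rule is well defined.

**Proposition 2 (Monotonicity).** *Every menu rule is monotone.*

**Proof.** Suppose that $S=S(p,c)$ is selected and $i\in S$. Obtain $c'$ by strictly lowering $c_i$. Then $S=S(p,c')$ is still a candidate. Suppose that the set $S'=S(p',c')$ selected at $c'$ omits $i$. Then $c_i>c_i'>p_i'$, so $S'=S(p',c)$ was also a candidate at $c$. Hence $c'(S)<c(S)\le c(S')=c'(S')$, contradicting the choice of $S'$. ∎

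### 4.2 Menu-FedBan: A Truthful Mechanism with Exact Feasibility

In a continuous relaxation of (1), a client is bought when its cost is below a fixed multiple of its marginal value. Our prices imitate this rule using three ingredients:

- a small set $H$ of expensive clients, which are bought outright;
- a matrix $Z$, which estimates the marginal values;
- a set $R$, which settles near-ties.

Fix $\epsilon\in(0,1]$ and put $\gamma=\epsilon/40$. Independently of the reports, choose a power of two $k\in[k_0,4k_0]$, where
$$k_0=\frac{16}{\epsilon}+2\cdot10^6\,\frac{\kappa+\kappa^2}{\epsilon^2}. \tag{2}$$
If $k\ge N$, use the menu $\{0,\infty\}^N$, whose rule solves (1) exactly. If $k<N$, build the menu as follows.

**Matrices.** Let $\mathcal Z$ consist of the positive definite matrices of the form
$$M(S_0)+\sum_{j=1}^kq_jA_{i_j},\qquad S_0\in\{\emptyset,[N]\},\quad i_j\in[N],\quad q_j\in k^{-2}\mathbb Z\cap[-N,N].$$
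For $Z\in\mathcal Z$, put $w_i^Z=\operatorname{tr}(Z^{-1}A_i)>0$ and $U_i=Z^{-1/2}A_iZ^{-1/2}/w_i^Z$. Each $U_i$ is positive semidefinite with trace 1.

**Tie-breaking sets.** Let $\Phi$ be a family of at most $4N^2$ maps $[N]\to[k]$ such that a uniformly random member has uniform and pairwise independent values. For instance, take the first $\log_2k$ bits of the affine maps on the field of order $2^{\lceil\log_2N\rceil}$ (cf. Carter and Wegman, 1979). For $Z\in\mathcal Z$, let $\mathcal R(Z)$ contain every set that the following choices can produce.

1. Choose $a_1,a_1',\dots,a_k,a_k'\in[N]$. Put $E_0=0$ and $E_j=E_{j-1}+U_{a_j}-U_{a_j'}$.
2. For each $j\in[k]$, sort $[N]$ by increasing $\langle E_{j-1},U_i\rangle$, breaking ties by index. Choose a possibly empty prefix $P_j$ of this order.
3. Choose $\varphi\in\Phi$ and put $R_0=\{i:i\in P_{\varphi(i)}\}$.
4. Choose $m\in\{0,\dots,N\}$ and output either $R_0\cup[m]$ or $R_0\setminus[m]$.

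**Prices.** For every $H\subseteq[N]$ with $|H|\le k$, every $Z\in\mathcal Z$, every $R\in\mathcal R(Z)$ and all reals $\tau,\rho\ge0$, the menu contains the vector
$$p_i=\begin{cases}\infty,&i\in H,\\ \min\{\tau,\rho r_i\},&i\notin H,\end{cases}\qquad\text{where}\quad r_i=\begin{cases}(1+2\gamma)w_i^Z,&i\in R,\\(1-2\gamma)w_i^Z,&i\notin R.\end{cases} \tag{3}$$

The menu is infinite, but Algorithm 1 lists all of its candidates.

> **Algorithm 1: Menu Incentive Search** (for $k<N$)
>
> 1. Enumerate all triples $(H,Z,R)$.
> 2. For each triple, each $\tau\in\{0,c_1,\dots,c_N\}$ and each $\rho\in\{0,c_1/r_1,\dots,c_N/r_N\}$, form the set $H\cup\{i:c_i\le\tau,\ c_i/r_i\le\rho\}$.
> 3. Select the cheapest feasible set so formed.
> 4. Pay each selected client its critical value.

**Theorem 3 (Incentives and Running Time).** *The mechanism is truthful and individually rational. Its selection and exact payments can be computed deterministically in time*
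$$N^{O(1/\epsilon+(\kappa+\kappa^2)/\epsilon^2)}\operatorname{poly}(n).$$
*If $\beta\ge e^{-2/N}$, the time is $N^{O(1/\epsilon)}\operatorname{poly}(n)$.*

**Proof.** Consider a client with true cost $D$. Any report gives it utility $\pi_i-D$ or $0$. By Proposition 2, the true report gives it $\max\{\pi_i-D,0\}$. This proves both incentive properties.

If $k\ge N$, enumerating all subsets gives the selection and the payments. If $k<N$, then
$$|\mathcal Z|\le2\big(N(2Nk^2+1)\big)^k,\qquad|\mathcal R(Z)|\le N^{2k}(N+1)^k\cdot4N^2\cdot2(N+1),$$
so there are $N^{O(k)}$ triples. Since $\langle U_i,U_j\rangle=\operatorname{tr}(Z^{-1}A_iZ^{-1}A_j)/(w_i^Zw_j^Z)$, every comparison involves rationals of polynomial length. Feasibility is tested by comparing two determinants.

To compute $\pi_i$, let $c_i$ vary. The collection of candidates can change only at the points $0$, $c_j$ and $c_jr_i/r_j$, over all $j\ne i$ and all triples. These $N^{O(k)}$ points cut the half-line into open intervals. On one such interval, let $m_0$ be the least cost of a feasible candidate omitting $i$, or $\infty$ if there is none. Let $m_1$ be the least value of $c(S\setminus\{i\})$ over feasible candidates containing $i$. Within the interval, $i$ is selected below $m_0-m_1$ and rejected above it. By monotonicity, scanning the intervals determines $\pi_i$.

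The total time is therefore $N^{O(\min\{k,N\})}\operatorname{poly}(n)$. If $\beta\ge e^{-2/N}$, then $\kappa=O(1/N)$ and $k=O(1/\epsilon+1/(N\epsilon^2))$. The last claim follows from $\min\{N,1/(N\epsilon^2)\}\le1/\epsilon$. ∎

### 4.3 Learning Performance of the Menu-FedBan Protocol

The social cost bound uses three lemmas, all for the case $k<N$. They are proved in Appendices A to C. The first shows that $\mathcal Z$ approximates the matrices we need.

**Lemma 4 (Approximating Marginal Values).** *Let $z\in[0,1]^N$, $M=M(z)$, $w_i=\operatorname{tr}(M^{-1}A_i)$ and $K>0$. Suppose that, for $u=z$ or for $u=\mathbf 1-z$,*
$$\sum_iu_iw_i\le K\qquad\text{and}\qquad w_i\le K\ \text{ whenever }u_i>0. \tag{4}$$
*If $k\ge9K^2/\gamma^2$, then some $Z\in\mathcal Z$ satisfies $(1-\gamma)M\preceq Z\preceq(1+\gamma)M$.*

The second lemma is the step that reconciles rounding with truthfulness. The set $J$ of nearly tied clients depends on the reports, yet the fixed family $\mathcal R(Z)$ can round every fractional vector on every $J$.

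**Lemma 5 (Report-Independent Rounding).** *Let $Z\in\mathcal Z$, $J\subseteq[N]$ and $z\in[0,1]^J$. Put $W=\sum_{i\in J}z_iw_i^Z$, and let $\omega\ge0$ satisfy $w_i^Z\le\omega$ for all $i\in J$. Then there is $R\in\mathcal R(Z)$ for which the errors $\xi_i=\mathbf 1_R(i)-z_i$ satisfy*
$$\Big|\sum_{i\in J}\xi_iw_i^Z\Big|\le\omega,\qquad\Big\|\sum_{i\in J}\xi_iA_i\Big\|_Z\le W\sqrt{8/k}+2\sqrt{\omega W}+2\omega.$$

For the third lemma, suppose that $\mathrm{OPT}>0$, let $S^\star$ be optimal for (1), and put
$$\tau=\frac{\mathrm{OPT}}k,\quad H=\{i\in S^\star:c_i>\tau\},\quad L=\{i:c_i\le\tau\},\quad B=c(S^\star\setminus H)+\frac\epsilon2\mathrm{OPT}. \tag{5}$$
Then $|H|\le k$, the sets $H$ and $L$ are disjoint, and $S^\star\subseteq H\cup L$.

**Lemma 6 (Fractional Solution with Slack).** *Suppose that $H$ is infeasible and $c(L)>B$. Then there are $z\in[0,1]^N$ and $\nu>0$ with the following properties, where $w_i=\operatorname{tr}(M(z)^{-1}A_i)$ and $\Gamma=\nu\cdot\mathrm{OPT}$.*

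- *(a) $z=1$ on $H$, $z=0$ outside $H\cup L$, and $\sum_ic_iz_i=(1+\epsilon/2)\mathrm{OPT}$.*
- *(b) For $i\in L$, $w_i>\nu c_i$ implies $z_i=1$, and $w_i<\nu c_i$ implies $z_i=0$.*
- *(c) $f(z)\ge f_\beta+\epsilon\Gamma/2$.*
- *(d) $\Gamma\le20\kappa/\epsilon$, and (4) holds with $K=10\kappa$ for $u=z$ or $u=\mathbf 1-z$.*

**Theorem 7 (Social Cost).** *For every instance of (1) and every $\epsilon\in(0,1]$, the selected set $S$ satisfies*
$$c(S)\le(1+\epsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\frac{\det M(S)}{\det M([N])}\ge\beta.$$

**Proof.** It suffices to exhibit one feasible candidate of cost at most $(1+\epsilon)\mathrm{OPT}$. This is immediate if $k\ge N$. If $\mathrm{OPT}=0$, use the zero price vector. Otherwise adopt the notation (5). If $H$ is feasible, use $H$ with $\rho=0$. If $c(L)\le B$, use $H$, $\tau$ and a large $\rho$, which buys $H\cup L\supseteq S^\star$ at cost at most $(1+\epsilon/2)\mathrm{OPT}$.

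In the remaining case, take $z,\nu,w,\Gamma$ from Lemma 6 and put $M=M(z)$.

*Choosing the prices.* By (2), $k\ge9(10\kappa)^2/\gamma^2$. Lemma 4 therefore gives $Z\in\mathcal Z$ with $(1-\gamma)M\preceq Z\preceq(1+\gamma)M$. Write $\hat w_i=w_i^Z$. Then
$$|w_i-\hat w_i|\le\gamma\hat w_i,\qquad\|X\|_M\le(1+\gamma)\|X\|_Z\quad\text{for all symmetric }X. \tag{6}$$
Define the set of nearly tied clients,
$$J=\{i\in L:(1-2\gamma)\hat w_i<\nu c_i\le(1+2\gamma)\hat w_i\}.$$
On $J$ we have $\hat w_i\le\frac43\nu c_i$. Hence $W=\sum_Jz_i\hat w_i\le2\Gamma$ by (a), and $\hat w_i\le\omega:=2\Gamma/k$ on $J$. Take $R$ and $\xi$ from Lemma 5. Let $S$ be the candidate given by (3) with $H,Z,R,\tau$ and $\rho=1/\nu$.

The set $S$ agrees with $z$ outside $J$:

- Clients in $H$ accept, and clients outside $H\cup L$ refuse. This matches (a).
- A client in $L$ with $\nu c_i\le(1-2\gamma)\hat w_i$ accepts either price. It has $z_i=1$ by (6) and (b).
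- A client in $L$ with $\nu c_i>(1+2\gamma)\hat w_i$ refuses either price. It has $z_i=0$ by (6) and (b).

A client in $J$ accepts exactly when it belongs to $R$. Thus $\mathbf 1_S-z$ equals $\xi$ on $J$ and vanishes elsewhere. Moreover,
$$\sum_J|\xi_i|\hat w_i\le\sum_{R\cap J}\hat w_i+W\le2W+\omega\le5\Gamma. \tag{7}$$

*Cost.* On $J$ we have $|\nu c_i-\hat w_i|\le2\gamma\hat w_i$. By Lemma 5, (7) and $k\ge16/\epsilon$,
$$\nu\sum_J\xi_ic_i\le\omega+10\gamma\Gamma\le\Big(\frac\epsilon8+\frac\epsilon4\Big)\Gamma.$$
Together with (a), this gives $c(S)\le(1+7\epsilon/8)\mathrm{OPT}$.

*Feasibility.* Put $Y=M^{-1/2}\big(\sum_J\xi_iA_i\big)M^{-1/2}$, so that $f(S)=f(z)+\log\det(I+Y)$. By Lemma 5, (6) and (7),
$$\operatorname{tr}Y=\sum_J\xi_iw_i\ge-\omega-5\gamma\Gamma\ge-\frac{\epsilon\Gamma}4$$
and
$$\|Y\|_F\le(1+\gamma)\Big(2\sqrt8+4+\frac4{\sqrt k}\Big)\frac\Gamma{\sqrt k}\le\frac{12\,\Gamma}{\sqrt k}.$$
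Since $\Gamma\le20\kappa/\epsilon$, the choice (2) gives $\|Y\|_F^2\le\min\{1/4,\ \epsilon\Gamma/4\}$. In particular, all eigenvalues of $Y$ are at least $-1/2$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and then (c),
$$f(S)\ge f(z)+\operatorname{tr}Y-\|Y\|_F^2\ge f(z)-\frac{\epsilon\Gamma}2\ge f_\beta.\qquad∎$$

Under truthful reporting, Theorem 7 bounds the social cost. It also bounds the payments. Let $\mathrm{OPT}_{-i}$ be the least cost of a feasible set omitting $i$, and let $m_i$ be the least value of $c(S\setminus\{i\})$ over feasible sets containing $i$. If $i$ is selected at report $c_i$, then $c_i+m_i\le(1+\epsilon)\mathrm{OPT}_{-i}$. So $\pi_i$ exceeds the VCG threshold $\mathrm{OPT}_{-i}-m_i$ by at most $\epsilon\,\mathrm{OPT}_{-i}$.

In particular, $\pi_i$ is infinite only for a client that belongs to every feasible set. This is the monopoly case discussed by Wei et al. (2024), and it affects every rule that enforces (1). If costs have a known upper bound, reports and payments can be capped at that bound.

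Because it enforces (1) exactly, our mechanism can replace the incentive search in the protocol of Wei et al. (2023, 2024) with no other change. The regret theorems of both papers require $\beta\ge e^{-2/N}$ or more, so there it takes time $N^{O(1/\epsilon)}\operatorname{poly}(n)$. To handle every $\beta$, we use a trigger that keeps the deficit bounded. Put $\ell_T=d\log(1+T/d)$ and $\alpha=1+\sqrt{\ell_T+2\log(1/\delta)}$.

> **Algorithm 2: Menu-FedBan**
>
> Initialize $V=G=I$, $\mathbf b=0$, and a counter $h_i=0$ for each client. At each step $t$:
>
> 1. Client $i_t$ plays $\mathbf x_t\in\arg\max_{\mathbf x\in\mathcal A_t}\ \mathbf x^\top V^{-1}\mathbf b+\alpha\sqrt{\mathbf x^\top V^{-1}\mathbf x}$. It stores the sample and adds $\mathbf x_t^\top G^{-1}\mathbf x_t$ to $h_{i_t}$.
> 2. If $h_{i_t}\ge1/N$, a communication round takes place:
>    - Every client sends $A_i$ and $c_i$. The server sets $G\leftarrow V+\sum_iA_i$.
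>    - The server selects and pays a set $S$ using the mechanism of Section 4.2.
>    - Each $i\in S$ uploads $\sum\mathbf x_sy_s$ over its unshared samples and marks them shared. The server adds this vector to $\mathbf b$ and adds $A_i$ to $V$.
>    - The server broadcasts $(V,\mathbf b,G)$, and all counters are reset to zero.

**Theorem 8 (Regret and Communication Cost).** *For every $\beta\in(0,1]$ and every $d$, each round of Algorithm 2 has $\kappa\le2$. Hence Theorems 3 and 7 hold in every round, with running time $N^{O(1/\epsilon^2)}\operatorname{poly}(n)$. There are at most $2N\ell_T$ rounds, so $C_T=O(N^2d^3\log T)$. With probability at least $1-\delta$,*
$$R_T\le4\alpha\sqrt{T\ell_T/\beta}.$$
*For $\delta=1/T$, this is $O(d\sqrt{T/\beta}\,\log T)$.*

The proof is in Appendix D.

## 5 Limits on Further Improvement

The next theorem shows that the dependence on $\epsilon$ is necessary, and that no approximation scheme handles arbitrary instances with unbounded $\kappa$. Neither part assumes truthfulness. The proof is in Appendix E.

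**Theorem 9 (Hardness).** *Consider problem (1) with unit costs.*

- *(a) Even for $\beta\ge e^{-1/N}$, a feasible $(1+\epsilon)$-approximation cannot be found in time $\operatorname{poly}(n,1/\epsilon)$ unless P = NP. Under the Exponential Time Hypothesis (ETH), it cannot be found in time $\psi(\epsilon)\,n^{o(1/\epsilon)}$ for any computable $\psi$.*
- *(b) Fix an integer $C\ge1$ and $\zeta\in(0,1)$. For unrestricted instances, it is NP-hard to find a set with determinant ratio at least $\beta^C$ and cost at most $(1-\zeta)\ln d\cdot\mathrm{OPT}$.*

Part (a) says that a running time polynomial in $1/\epsilon$, like that of Truth-FedBan, requires some relaxation. For $\beta\ge e^{-2/N}$, a vanishing relaxation is enough. Put $\sigma(S)=\sum_{i\notin S}\operatorname{tr}(M([N])^{-1}A_i)$. The determinant ratio of $S$ lies between $1-\sigma(S)$ and $e^{-\sigma(S)}$. So the knapsack constraint $\sigma(S)\le1/\beta-1$ holds for every feasible set, and it forces a ratio of at least $2-1/\beta$. For $N\ge4$, this equals $\beta^{1+O(1/N)}$. The monotone fully polynomial approximation scheme for minimum knapsack (Briest et al., 2011) then gives a truthful mechanism with $c(S)\le(1+\epsilon)\mathrm{OPT}$ and $g(S)\ge(1+O(1/N))\log\beta$.

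## 6 Conclusion

Truthfulness, near-optimal social cost and the exact determinant constraint can be achieved together in polynomial time, with no loss in the order of regret or communication. The result is theoretical: the constants in (2) are large, and we report no experiments.

Two questions remain. For constant $\beta$, our exponent is $O(1/\epsilon^2)$, and we do not know whether $O(1/\epsilon)$ is attainable. Also, as in Wei et al. (2024), truthfulness and social cost are measured round by round, so collusion and strategies spanning several rounds are not covered.

## A Proof of Lemma 4

We use Maurey's empirical method (Pisier, 1981), with leverage-score sampling as in Spielman and Srivastava (2011).

Put $A(u)=\sum_iu_iA_i$. If $u=z$, then $M=M(\emptyset)+A(u)$. If $u=\mathbf 1-z$, then $M=M([N])-A(u)$. It therefore suffices to approximate $A(u)$ within $\gamma$ in $\|\cdot\|_M$ by a sum of $k$ terms $q_jA_{i_j}$ with $q_j\in k^{-2}\mathbb Z\cap[0,N]$. The resulting $Z$ then has $\|Z-M\|_M\le\gamma<1$, which gives both positive definiteness and the claimed inequalities.

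Let $Q=\{i:u_i>0,\ w_i\ge K/(Nk)\}$. Since $\|A_i\|_M\le w_i$, deleting the terms outside $Q$ changes $A(u)$ by at most $K/k$.

Let $X$ equal $(K/w_i)A_i$ with probability $u_iw_i/K$ for each $i\in Q$, and zero with the remaining probability. This is well defined by (4). We have $\mathbb EX=\sum_Qu_iA_i$ and $\|X\|_M\le K$. The average of $k$ independent copies has mean squared distance at most $K^2/k$ from $\mathbb EX$, so some outcome is within $K/\sqrt k$.

Each nonzero term of this average has coefficient $K/(kw_i)\le N$. Round these coefficients down to multiples of $k^{-2}$. Since $w_i\le K$ on $Q$, this changes the sum by at most $k\cdot k^{-2}\cdot K=K/k$. The total error is at most $3K/\sqrt k\le\gamma$. ∎

## B Proof of Lemma 5

If $W=0$, take $R=\emptyset$, which step 4 can produce. Assume $W>0$. For $y\in[0,1]^J$, put
$$F(y)=\sum_{i\in J}y_iw_i^ZU_i,$$
and call $\operatorname{tr}F(y)=\sum_Jy_iw_i^Z$ the *mass* of $y$. Note that $\|F(y)\|_F$ is at most the mass of $y$. The two quantities to be bounded are the absolute trace and the Frobenius norm of $F(R\cap J)-F(z)$.

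**Step 1: an average of prefixes.** This is a sampled version of Blackwell's (1956) approachability argument. Given $E_{j-1}$, define $y^j\in[0,1]^J$ by filling the coordinates of $J$ in the $j$-th sorted order until the mass is exactly $W$. At most one coordinate is fractional. This vector minimizes $\langle E_{j-1},F(y)\rangle$ among vectors of mass $W$.

Draw $a_j\in J$ with probabilities $y_i^jw_i^Z/W$, and draw $a_j'\in J$ with probabilities $z_iw_i^Z/W$. Given the past, the increment $U_{a_j}-U_{a_j'}$ has mean
$$\mu_j=\frac{F(y^j)-F(z)}W,\qquad\text{and}\qquad\langle E_{j-1},\mu_j\rangle\le0.$$
Its squared norm is at most 2, because $\|U_i\|_F\le1$ and $\langle U_i,U_{i'}\rangle\ge0$. Expanding $\|E_j\|_F^2$ step by step gives $\mathbb E\|E_k\|_F^2\le2k$. Orthogonality of martingale increments gives $\mathbb E\|E_k-\sum_j\mu_j\|_F^2\le2k$. Hence $\mathbb E\|\sum_j\mu_j\|_F^2\le8k$, and we can fix an outcome with
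$$\Big\|\frac1k\sum_jF(y^j)-F(z)\Big\|_F\le W\sqrt{8/k}.$$

Choose the prefix $P_j$ so that $P_j\cap J=\{i:y_i^j=1\}$, and put $\bar y=\frac1k\sum_j\mathbf 1_{P_j\cap J}$. Dropping a fractional coordinate removes mass at most $\omega$. So $\bar y$ has mass in $[W-\omega,W]$, and
$$\|F(\bar y)-F(z)\|_F\le W\sqrt{8/k}+\omega. \tag{8}$$

**Step 2: hashing.** For uniform $\varphi\in\Phi$, the indicators $\mathbf 1_{R_0}(i)$, $i\in J$, are pairwise independent with means $\bar y_i$. Thus $X=F(R_0\cap J)-F(\bar y)$ satisfies
$$\mathbb E\big[\|X\|_F^2+(\operatorname{tr}X)^2\big]\le2\sum_J\bar y_i(w_i^Z)^2\le2\omega W.$$
We can therefore fix $\varphi$ with
$$\|X\|_F+|\operatorname{tr}X|\le2\sqrt{\omega W}. \tag{9}$$

**Step 3: correcting the mass.** The mass of $R_0\cap J$ differs from $W$ by at most $|\operatorname{tr}X|+\omega$.

- If this mass is at most $W$, take $R=R_0\cup[m]$ with the largest $m$ for which $R\cap J$ has mass at most $W$.
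- Otherwise, take $R=R_0\setminus[m]$ with the largest $m$ for which $R\cap J$ has mass at least $W$.

Each increment of $m$ changes the mass by at most $\omega$, and $W$ lies between the masses of $\emptyset$ and $J$. So the mass of $R\cap J$ is within $\omega$ of $W$, which is the first claim.

The clients of $J$ that were added or removed have total mass at most $|\operatorname{tr}X|+\omega$. Hence $\|F(R\cap J)-F(R_0\cap J)\|_F\le|\operatorname{tr}X|+\omega$. Combining this with (8) and (9) gives the second claim. ∎

## C Proof of Lemma 6

Let $z$ maximize $f$ over the vectors in $[0,1]^N$ that equal 1 on $H$, vanish outside $H\cup L$, and satisfy $\sum_Lc_iz_i\le B$. The constraints are linear, so the Karush–Kuhn–Tucker conditions give a multiplier $\nu\ge0$ satisfying (b). Since $c(L)>B$, some $i\in L$ has $z_i<1$, and then $0<w_i\le\nu c_i$. Thus $\nu>0$ and the budget is tight, which proves (a).

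Put $s=\epsilon\Gamma/2>0$. By concavity and (b),
$$f(S^\star)-f(z)\le\sum_Lw_i\big(\mathbf 1_{S^\star}(i)-z_i\big)\le\nu\sum_Lc_i\big(\mathbf 1_{S^\star}(i)-z_i\big)=-s.$$
Since $S^\star$ is feasible, this proves (c). Property (b) also gives
$$s\le\nu B=\sum_L\nu c_iz_i\le\sum_iz_iw_i. \tag{10}$$

For (d), it suffices to show that $s\le10\kappa$ and that $\sum_iu_iw_i\le10\kappa$ for one of the two choices of $u$. Indeed, the second part of (4) then follows. If $u_i=1$, then $w_i$ is at most the sum. If $0<u_i<1$, then $i\in L$ and $w_i=\nu c_i\le\Gamma/k\le s$. Write $M=M(z)$.

**Case $\kappa=d$.** Take $u=z$. Then $\sum_iz_iw_i=\operatorname{tr}(I-M^{-1}V)\le d$, and (10) bounds $s$.

**Case $\kappa=1/\beta-1$.** Take $u=\mathbf 1-z$. By (F2) and (c),
$$\sum_iu_iw_i\le\frac{\det M([N])}{\det M}-1\le\frac1\beta-1.$$
Also, $s\le f(z)-f_\beta\le\log(1/\beta)\le\kappa$.

**Case $\kappa=\Lambda$.** Take $u=z$. Since $H$ is infeasible, $\Lambda=f_\beta-f(\emptyset)>0$. Concavity gives $\sum_iz_iw_i\le f(z)-f(\emptyset)$. By (10), it remains to prove that $f(z)-f(\emptyset)\le10\Lambda$.

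Let $y=z-\mathbf 1_H$. By the last statement of (F2),
$$f(z)-f(y)\le f(H)-f(\emptyset)<\Lambda.$$
It therefore suffices to show that $f(y)\le f_\beta+8\Lambda$. Suppose not. We will construct a feasible set cheaper than $S^\star$.

For any infeasible $Q\subseteq L$, monotonicity and concavity give
$$\sum_{i\in L\setminus Q}y_i\operatorname{tr}(M(Q)^{-1}A_i)\ge f(y)-f(Q)>8\Lambda.$$
Since $\sum_iy_ic_i=B\le2\,\mathrm{OPT}$, some $i\in L\setminus Q$ satisfies $\operatorname{tr}(M(Q)^{-1}A_i)>4\Lambda c_i/\mathrm{OPT}$. The right side is at most $4\Lambda/k\le1$. By (F2) and the inequality $\log(1+x)\ge x/2$ on $[0,1]$,
$$f(Q\cup\{i\})-f(Q)\ge\frac{2\Lambda c_i}{\mathrm{OPT}}.$$

Start from $Q=\emptyset$ and add such clients until $Q$ is feasible. This must happen, because $L$ is finite and a further client exists whenever $Q$ is infeasible. The last infeasible set has $f(Q)-f(\emptyset)<\Lambda$, so it costs less than $\mathrm{OPT}/2$. The final set then costs less than $\mathrm{OPT}/2+\tau\le\mathrm{OPT}$, a contradiction. ∎

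## D Communication Cost and Regret Analysis (Proof of Theorem 8)

Between rounds, $G$ is the regularized covariance matrix of all samples collected up to the last round. The selected set is always feasible, so $V\preceq G$ and $\det V\ge\beta\det G$. Both also hold initially. The eigenvalues of $G^{-1/2}VG^{-1/2}$ thus lie in $(0,1]$ and have product at least $\beta$, which gives $V\succeq\beta G$.

Let $\widetilde V_t=I+\sum_{s\le t}\mathbf x_s\mathbf x_s^\top$. Just before step $t$, all counters are below $1/N$, and their sum is $\operatorname{tr}(G^{-1}(\widetilde V_{t-1}-G))$. Hence
$$\widetilde V_{t-1}\preceq2G\preceq(2/\beta)V. \tag{11}$$

**Deficit and communication.** One step increases one counter by at most 1. If step $t$ triggers a round, then $1/N\le\operatorname{tr}(G^{-1}(\widetilde V_t-G))\le2$, where $G$ has not yet been updated. By (F2),
$$\frac1{2N}\le\log\frac{\det\widetilde V_t}{\det G}\le2.$$
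In this round $M([N])=\widetilde V_t$, so
$$f_\beta-f(\emptyset)=\log\frac{\beta\det\widetilde V_t}{\det V}\le\log\frac{\det\widetilde V_t}{\det G}\le2.$$
Thus $\kappa\le\Lambda\le2$. Each round raises $\log\det G$ by at least $1/(2N)$, and $\log\det\widetilde V_T\le\ell_T$ by the AM–GM inequality. There are therefore at most $2N\ell_T$ rounds, each sending $O(Nd^2)$ scalars.

**Confidence sets.** We use Theorem 2 of Abbasi-Yadkori et al. (2011) in the following form. Suppose that the covariates are predictable, the noise is conditionally 1-sub-Gaussian, the ridge parameter is 1 and $\|\theta_\star\|\le1$. Then, with probability at least $1-\delta$, every prefix of the data has ridge estimate $\hat\theta$ and regularized covariance matrix $V$ satisfying
$$\|V^{1/2}(\hat\theta-\theta_\star)\|\le1+\sqrt{\log\det V+2\log(1/\delta)}.$$

No arm set, action, trigger, report or selection depends on a reward before it is uploaded. Since the noises are independent, we may generate the run by drawing each $\eta_t$ only when its sample is uploaded. List the samples in upload order, by time within each round, and pad the list with zero covariates. In this order the covariates are predictable and the noise is conditionally 1-sub-Gaussian. Every broadcast pair $(V,\mathbf b)$ corresponds to a prefix of the list. So, with probability at least $1-\delta$, we have $\|V^{1/2}(V^{-1}\mathbf b-\theta_\star)\|\le\alpha$ at all times.

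**Regret.** On this event, optimism and (11) bound the regret at step $t$ by
$$2\alpha\sqrt{\mathbf x_t^\top V^{-1}\mathbf x_t}\le2\alpha\sqrt{(2/\beta)\,\mathbf x_t^\top\widetilde V_{t-1}^{-1}\mathbf x_t}.$$
Since $x\le2\log(1+x)$ on $[0,1]$, the matrix determinant lemma gives
$$\sum_t\mathbf x_t^\top\widetilde V_{t-1}^{-1}\mathbf x_t\le2\log\det\widetilde V_T\le2\ell_T.$$
The Cauchy–Schwarz inequality now yields $R_T\le4\alpha\sqrt{T\ell_T/\beta}$. ∎

## E Proof of Theorem 9

**(a)** Deciding whether an $N$-vertex graph has an independent set of size $q$ is NP-hard. Under ETH it has no algorithm with running time $\psi(q)N^{o(q)}$ (Chen et al., 2006). We reduce from this problem; see Ohsaka (2022) for related parameterized hardness of determinant maximization.

Create one coordinate for each edge. Give each vertex the coordinates of its incident edges, together with enough private coordinates to make exactly $N$. Put $a=N^{-3}$ and $V=I$. Let $A_i$ be diagonal, with entry $a$ on the coordinates of vertex $i$ and zero elsewhere. Since $1+2a<(1+a)^2$,
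$$\det M(S)\le(1+a)^{N|S|},$$
with equality exactly when $S$ is independent.

Set $\beta=(1+a)^{Nq}/\det M([N])$, a rational of polynomial length. If $\beta>1$, there is no independent set of size $q$. Otherwise we have an instance of (1) with $\beta\ge e^{-aN^2}=e^{-1/N}$. Its feasible sets of size at most $q$ are exactly the independent sets of size $q$. A feasible $(1+\epsilon)$-approximation with $\epsilon=1/(2q)$ therefore decides whether one exists. Both claims follow.

**(b)** Set cover on a universe of size $d$ is NP-hard to approximate within $(1-\zeta)\ln d$ (Dinur and Steurer, 2014). Given $N\ge2$ sets whose union is $[d]$, put $V=I$, $\beta=N^{-d}$ and $a=N^{Cd}$. Let $A_i$ be $a$ times the diagonal indicator matrix of the $i$-th set. This instance has polynomial length.

The determinant ratio is a product of one factor per coordinate, and each factor is at most 1. If $S$ is a cover, every factor is at least $(1+a)/(1+aN)\ge1/N$, so $S$ is feasible. If $S$ is not a cover, some factor is at most $1/(1+a)<\beta^C$. Hence the feasible sets and the sets with ratio at least $\beta^C$ are both exactly the covers, and the hardness of set cover carries over. ∎
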